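\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{How many events is a parametric reference curve worth?\\ Deficiencies of log-rank tests under equal censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-arm survival study is often compared with a parametric curve fitted to historical controls. Once the one-sample log-rank test is corrected for the variability of this fit, it competes with the two-sample log-rank test, and simulations have found no systematic gain from the parametric assumption. We determine how much the assumption is worth. We assume equal censoring distributions, bounded follow-up, a fixed allocation ratio, local proportional hazards alternatives, and a correctly specified regular family that is closed under multiplication of the hazard by constants. At equal type I error rates, the tests then differ by a number of expected events that converges as the study grows, and we give the limits explicitly. For balanced groups, a one-sided level of 2.5\% and a power of 80\%, knowing the hazard up to a constant factor saves asymptotically at most $\Lambda(\tau)+2.34$ events over the two-sample test, where $\Lambda(\tau)$ is the cumulative hazard at the end of follow-up. We also prove a local minimax lower bound on the deficiency of tests that are valid over the family. A modified corrected test, which needs only summaries of the historical fit, attains the bound at power 50\%. For balanced groups it comes within 0.18 events of it at power 80\%. The two-sample log-rank test has the same properties in the non-parametric model.
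\end{abstract}

\section{Introduction}
In a single-arm trial with a time-to-event endpoint, the one-sample log-rank test \cite{Breslow} compares the observed number of events with the number expected under a reference curve. This curve usually comes from a historical cohort, and ignoring its sampling error inflates the type I error rate. Corrections were given in \cite{DFFS} for a Nelson--Aalen reference and by Danzer and Schmidt \cite{DS} for a maximum likelihood reference.

The corrected test of \cite{DS} addresses the same hypothesis as the two-sample log-rank test, but assumes more. One would expect something in return. In the simulations of \cite{DS}, however, exponential and Weibull references gave practically the same power, and neither was systematically better than the two-sample test. We therefore ask how many events the parametric assumption saves.

First-order theory only says that the saving is a vanishing fraction of the study, because the log-rank test is efficient against proportional hazards under equal censoring \cite{Peto,Efron,Oakes}. The finer measure we need is the deficiency of Hodges and Lehmann \cite{HL}. Bickel and van Zwet \cite{BvZ} computed deficiencies of two-sample rank tests for uncensored data, and there is a general higher-order theory for parametric tests \cite{PW}. For censored data, higher-order work such as \cite{Gu,PB} concerns the accuracy of distributional approximations. We are not aware of a deficiency formula for the log-rank test under censoring, or of a corresponding lower bound. Our starting point is the idea of Bickel, Chibisov and van Zwet \cite{BCvZ}, developed in \cite{Bening}, that the power loss of an efficient test is a conditional variance. We prove the version needed here, which allows the risk sets to run empty at the end of follow-up.

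Section \ref{sec:notation} defines the deficiency, and Section \ref{sec:estimation} describes the parametric families. Section \ref{sec:testing} contains the tests and the main results. We evaluate the formulas for a design of \cite{DS} in Section \ref{sec:example} and discuss their scope in Section \ref{sec:discussion}. All proofs are in the Supplementary Material.

\section{Notation}\label{sec:notation}
Group A is the historical cohort and group B the experimental one. Their sizes are $n_A=an$ and $n_B=bn$, with $a+b=1$. The allocation ratio $\pi=b/a$ stays fixed as $n\to\infty$, and we put $\nu=\sqrt\pi-1/\sqrt\pi$. Patients are independent. For each we observe $X=\min(T,C)$ and $\delta=\mathbf 1(T\le C)$. We write $N_x(t)$ and $Y_x(t)$ for the number of events and the number at risk in group $x$, and $N_x$ for the total number of events. Without an index, these symbols refer to both groups together.

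\begin{enumerate}[label=(A\arabic*)]
\item The censoring time $C$ is independent of $T$ and has the same distribution in both groups. Its support has upper end $\tau\in(0,\infty)$. The baseline hazard $\lambda$ is positive on $(0,\tau]$, and its integral $\Lambda$ satisfies $\Lambda(\tau)<\infty$.
\end{enumerate}

Let $\PP_n$ be the law of the data when both groups have hazard $\lambda$. Under this law, put
\[
y(t)=\PP_n[X\ge t],\qquad d\mu=y\,d\Lambda,\qquad d=\mu([0,\tau]),\qquad r(t)=\frac{\mu((t,\tau])}{y(t)}.
\]
Thus $d$ is the probability of observing an event, and $r(t)$ is the same probability for a patient at risk at time $t$. Inner products and norms are those of $L^2=L^2(\mu)$. We also need
\[
m_k=\frac1d\int\Lambda^k\,d\mu\quad(k=1,2),\qquad \eta=2m_1-m_1^2-d\le 1-d .
\]

Fix a one-sided level $\alpha\in(0,1)$ and a drift $\gamma>0$. Let $z=\Phi^{-1}(1-\alpha)$, $s=\gamma-z$ and $\varphi=\Phi'$. The alternative $\QQ_n$ is given by
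\begin{equation}\label{eq:alt}
\lambda_A=e^{b\beta}\lambda,\qquad \lambda_B=e^{-a\beta}\lambda,\qquad \beta=\gamma/\sqrt{nabd}.
\end{equation}
The hazard ratio is $e^{-\beta}$, and efficient tests have limiting power $\Phi(s)$. The exponents are chosen so that $\PP_n$ is, to first order, the null distribution closest to $\QQ_n$.

Let $\Pi_n(\alpha')$ be the power of the Neyman--Pearson test of $\PP_n$ against $\QQ_n$ at level $\alpha'$. For a test $\psi_n$ of size at most $\alpha_n$ under $\PP_n$, where $\alpha_n\to\alpha$, we define the \emph{deficiency}
\begin{equation}\label{eq:def}
D_n(\psi_n,\alpha_n)=\frac{2nd}{\gamma\varphi(s)}\bigl(\Pi_n(\alpha_n)-\E_{\QQ_n}\psi_n\bigr)\ \ge 0 .
\end{equation}
Unless stated otherwise, $\alpha_n$ is the actual size. A test therefore gains nothing by being liberal.

The unit of \eqref{eq:def} is one expected event. Indeed, Lemma \ref{lem:loss} shows that if the Neyman--Pearson test ignores $k$ patients, taken from the groups in the ratio $a:b$, its deficiency tends to $kd$. Dividing by $d$ converts a deficiency into patients.

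\section{Parametric estimation}\label{sec:estimation}
Let $\lambda=\lambda(\theta_0,\cdot)$ belong to a family indexed by an open subset of $\mathbb R^q$. Let $\hat\theta$ be the maximum likelihood estimator from group A. We call a sequence of events \emph{negligible} if its probability is $O(n^{-k})$ for every $k$.

\begin{enumerate}[label=(A\arabic*),start=2]
\item We have $\log\lambda(\theta,t)=\theta_1+\ell(\theta_2,\dots,\theta_q,t)$. Near $\theta_0$, the function $\ell$ is three times continuously differentiable in $\theta$, and its derivatives of orders one to three are bounded by some $B(t)$ with $\int e^{\varepsilon B}d\Lambda<\infty$ for an $\varepsilon>0$. The scores $\partial_j\log\lambda(\theta_0,\cdot)$ are linearly independent in $L^2$.
\item For each neighbourhood of $\theta_0$, the estimator $\hat\theta$ exists and lies in it outside a $\PP_n$-negligible event.
\end{enumerate}

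For a concave log-likelihood, (A3) follows from (A2); see the proof of Lemma \ref{lem:par}. The assumptions thus cover the exponential, Weibull and piecewise exponential families, and splines for the log-hazard with fixed knots.

Let $\HH\subset L^2$ be the span of the scores, which contains the constants. Let $P$ be the orthogonal projection onto $\HH$, and $P'$ the projection onto the part of $\HH$ orthogonal to the constants. Choose an orthonormal basis $h_2,\dots,h_q$ of that part, and put $h_1=1$ and $H_j(t)=\int_0^th_j\,d\Lambda$.

For $v\in\mathbb R^q$, we define $\PP_{n,v}$, $\QQ_{n,v}$ and $D_{n,v}$ by replacing the baseline with $\lambda(\theta_0+v/\sqrt n,\cdot)$. The value of $\beta$ and the normalising factor in \eqref{eq:def} stay unchanged. One choice of $v$ makes the control hazard under the alternative independent of $n$.

\section{Testing procedures}\label{sec:testing}
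For $x\in\{A,B\}$, let
\[
\hat E_x=\sum_{i=1}^{n_x}\Lambda(\hat\theta,X_{x,i}),\qquad g_x=\sum_{i=1}^{n_x}\nabla_\theta\Lambda(\hat\theta,X_{x,i}).
\]
Let $J$ be the total observed information of group A at $\hat\theta$. We orient all statistics so that large values favour the new treatment. The corrected statistic of \cite{DS} is
\[
Z_{\rm corr}=\frac{\hat E_B-N_B}{\hat\sigma},\qquad \hat\sigma^2=wN_B+(1-w)\hat E_B+g_B^\top J^{-1}g_B ,
\]
with a fixed $w\in[0,1]$. The choice $w=1/2$ goes back to Wu \cite{Wu}. The two-sample log-rank statistic is
\[
Z_{\rm LR}=\int\frac{Y_B\,dN_A-Y_A\,dN_B}{Y}\Big/\Bigl(\int\frac{Y_AY_B}{Y^2}\,dN\Bigr)^{1/2}.
\]
We add a third statistic. With $u_B$ the score vector of group B at $\hat\theta$, put
\[
Z_{\rm upd}=Z_{\rm corr}+\frac a{\hat\sigma}\Bigl\{g_B^\top J^{-1}u_B-\frac{\hat E_B}{N_A}(N_B-\hat E_B)\Bigr\}.
\]
The vector $aJ^{-1}u_B$ is an approximate Newton step from the historical fit towards the pooled fit. The second term in braces removes the part of this step that only rescales the hazard. From group A, this updated test needs just $\hat\theta$, $J$, $N_A$ and $n_A$. For $q=1$ it equals the corrected test.

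Let $\Gamma$ be the integral operator on $L^2$ with kernel
\[
\Gamma(t,u)=\frac1{y(t\wedge u)}-1-\frac{\Lambda(t)\Lambda(u)}d .
\]
It is the limiting covariance of the imbalance between the two risk sets, given the value of the test statistic. Define
\begin{align*}
K(\HH)&=\tr(P\Gamma)+\frac1d\Bigl\|P\Bigl(z\Lambda-\frac{z+sr}2\Bigr)\Bigr\|^2,\\
\Delta(\HH)&=\frac{s^2}4\Bigl\{(1+\nu^2)\eta-\frac{\|P'r\|^2}d\Bigr\},\\
W(\HH)&=\tr(P'\Gamma)+\frac{z^2}d\|P'\Lambda\|^2+\sum_{j,k\ge2}\langle h_j,H_k\rangle\langle h_k,H_j\rangle .
\end{align*}
The first two expressions also make sense for the non-parametric model $\HH=L^2$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let each test reject when its statistic exceeds a constant $t_n\to z$. For every $v$ and $w$, the deficiencies $D_{n,v}$ converge to
\begin{align}
D_{\rm upd}&=K(\HH)+\Delta(\HH),\label{eq:Dupd}\\
D_{\rm corr}&=D_{\rm upd}+\pi W(\HH)+(1-\pi)\frac{sz}d\langle r,P'\Lambda\rangle,\label{eq:Dcorr}\\
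D_{\rm LR}&=K(L^2)+\Delta(L^2)\notag\\
&=\Lambda(\tau)-d-m_2+z^2\Bigl(m_2-m_1+\frac14\Bigr)-\frac{sz}2(m_2-m_1)+\frac{s^2}4(2m_1-d+\nu^2\eta).\label{eq:DLR}
\end{align}
Here $W\ge0$ and $0\le\Delta\le s^2(1+\nu^2)(1-d)/4$. For each test, the sizes under $\PP_{n,v}$ and $\PP_n$ differ by $o(n^{-1/2})$. With a common $t_n$, the size of the corrected test minus that of the log-rank test is
\begin{equation}\label{eq:size}
\frac{\varphi(z)}{\sqrt{nd\pi}}\Bigl\{\frac{(w-\pi)z^2}2+\pi\sum_{j\ge2}\langle h_j,H_j\rangle\Bigr\}+o(n^{-1/2}).
\end{equation}
\end{theorem}

The weight $w$ thus moves the size by an amount of order $n^{-1/2}$. At equal sizes, it affects the power only by $o(1/n)$. Fitting the shape to the historical cohort alone changes the deficiency by an affine function of $\pi$, and the update removes this term.

Deficiencies are non-negative, so $D_{\rm LR}$ limits what any other test can save.

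\begin{corollary}\label{cor:bound}
Assume (A1), $\alpha=0.025$ and $\Phi(s)=0.8$. Then
\[
D_{\rm LR}\le\Lambda(\tau)+2.34+0.18\,\frac{(1-\pi)^2}\pi .
\]
Asymptotically, no test whose size under $\PP_n$ is at most that of the log-rank test saves more than this number of expected events.
\end{corollary}

This applies, in particular, to tests that know the null hazard up to a constant factor. A test that must work throughout a larger family saves less. The next result gives the unavoidable deficiency.

\begin{theorem}\label{thm:lower}
Assume (A1) and (A2). For every $v\in\mathbb R^q$, let the tests $\psi_n$ have size at most $\alpha_{n,v}$ under $\PP_{n,v}$, where $\alpha_{n,0}\to\alpha$ and $\alpha_{n,v}-\alpha_{n,0}=o(n^{-1/2})$. Then
\[
\sup_v\ \limsup_{n\to\infty}D_{n,v}(\psi_n,\alpha_{n,v})\ge K(\HH).
\]
If the size condition holds for every family $\lambda(t)\exp(\theta^\top h(t))$ satisfying (A2) with bounded $h$, then the supremum over these families and over $v$ is at least $K(L^2)$.
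\end{theorem}

Every test of level $\alpha$ over the family meets the size condition with $\alpha_{n,v}=\alpha$. By Theorem \ref{thm:main}, our three tests meet it with their actual sizes. The local minimax deficiency in this class therefore lies between $K$ and $K+\Delta$.

At power 50\% we have $\Delta=0$. The updated test is then locally minimax for the parametric family, and the log-rank test is locally minimax for the non-parametric model. The parametric assumption is worth exactly
\[
K(L^2)-K(\HH)=\tr\bigl((I-P)\Gamma\bigr)+\frac1d\Bigl\|(I-P)\Bigl(z\Lambda-\frac s2r\Bigr)\Bigr\|^2
\]
events. At other powers, this expression is correct up to $s^2(1+\nu^2)(1-d)/4$. For balanced groups and power 80\%, that is less than $0.18$ events.

\section{Application example}\label{sec:example}
We take $\alpha=0.025$ and, unless stated otherwise, a power of 80\%. For the exponential family, $\HH$ consists of the constants. Writing $D_{\exp}$ for the deficiency of the corrected test, Theorem \ref{thm:main} gives
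\begin{equation}\label{eq:exp}
D_{\rm LR}-D_{\exp}=\Lambda(\tau)-2m_1+(z^2-1)(m_2-m_1^2)+sz\Bigl(m_1^2-\frac{m_2}2\Bigr),
\end{equation}
whatever the allocation ratio.

The exponential scenario of \cite{DS} has $\lambda=\log2$ and $C$ uniform on $[3,5]$. Elementary integration yields $\Lambda(\tau)=3.466$, $d=0.9324$, $m_1=0.8102$ and $m_2=1.1129$. Hence
\[
D_{\rm LR}\approx3.42+0.0056\,\nu^2,\qquad D_{\exp}\approx0.11+0.0056\,\nu^2 .
\]
The exponential assumption saves about 3.3 events. For the ratios $1/16\le\pi\le1$ considered in \cite{DS}, no test could save more than about 3.5. For comparison, a balanced study needs about 630 events to detect a hazard ratio of 0.8.

The effect of \eqref{eq:size} is much larger. With $n_B=100$ and $w=1/2$, its leading term is $0.005$ for $\pi=1/16$ and $-0.004$ for $\pi=1$. A small change in size changes the power by about $\varphi(s)/\varphi(z)$ times as much. Taking $s$ from a hazard ratio of 0.8 at these sample sizes gives roughly $+3$ and $-2.5$ percentage points. This agrees with the pattern reported in \cite{DS}, and with its attribution there to conservativeness.

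For the Weibull family, $\HH$ is spanned by $1$ and $\log\Lambda$. The constants take a simple form if $C=\tau$ and we let $\Lambda(\tau)\to\infty$ in the formulas. On the time scale $u=\Lambda(t)$, the measure $\mu$ tends to $e^{-u}du$, and $\|r-1\|\to0$. Moreover $h_2\to\sqrt c\,(\log u+\gamma_E)$, where $\gamma_E$ is Euler's constant and $c=1/\sum_{k\ge1}k^{-2}\approx0.6079$. Therefore
\[
\langle h_2,\Lambda\rangle^2\to c,\qquad\langle h_2,H_2\rangle\to1-c,\qquad\langle h_2,\Gamma h_2\rangle\to2-3c .
\]
Table \ref{tab} shows the resulting deficiencies. With long follow-up, the corrected Weibull test is less efficient than the two-sample test once $\pi$ exceeds approximately $(\Lambda(\tau)-1.67)/2.67$, although its model is correct.

\begin{table}[h]
\centering
\begin{tabular}{l|c}
Test & Deficiency minus $D_{\exp}$, up to $o(1)$\\\hline
Updated test, Weibull reference & $2.51$\\
Corrected test, Weibull reference & $2.51+2.67\,\pi$\\
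Two-sample log-rank test & $\Lambda(\tau)+0.84$
\end{tabular}
\caption{Additional events needed to match the corrected exponential test at $\alpha=0.025$, for exponential data with $C=\tau$ and $\Lambda(\tau)\to\infty$.}
\label{tab}
\end{table}

\section{Discussion}\label{sec:discussion}
Under our assumptions, a parametric reference curve saves a bounded number of events, however large the study. Unless almost all patients have had an event by the end of follow-up, or the groups are extremely unbalanced, this number is small. This supports the recommendation in \cite{DS} to prefer the two-sample test when individual historical data are available. Corollary \ref{cor:bound} adds that a different use of the parametric model could not save much more. When only the historical fit is available, the updated test recovers nearly all that the model offers.

The assumptions matter. With different censoring distributions, the tests can already differ at first order. The same is true for families that are not closed under proportional hazards, such as the log-logistic family in the case study of \cite{DS}. Neither situation is covered here. We also make no claim about misspecified families, non-proportional alternatives, or the behaviour of the updated test far from the null hypothesis.

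Finally, the results are limits, and we have not assessed their finite-sample accuracy by simulation. The term $\Lambda(\tau)$ includes times at which hardly anyone is at risk. It should not be expected to describe a study whose risk sets run empty long before $\tau$.

\appendix
\section*{Supplementary Material}
\section{Derivation of the deficiencies}

Lemmas \ref{lem:local}--\ref{lem:lr} are proved under $\PP_{n,v}$ for a fixed $v$. In finite-sample expressions, $\Lambda$, $y$, $d$, $h_j$ and $\gamma=\beta\sqrt{nabd}$ are then evaluated at the baseline $\theta_0+v/\sqrt n$. They converge to their values at $\theta_0$, so no limit depends on $v$, and we suppress this index. The letters $c,C$ denote positive constants.

We write $\xi_n=\tO(a_n)$ if $\{|\xi_n|>n^\varepsilon a_n\}$ is negligible for every $\varepsilon>0$. Multiplying one patient's hazard by $1+\phi$ gives a likelihood ratio with second moment at most $\exp\int\phi^2d\Lambda$. By the Cauchy--Schwarz inequality, all the laws $\PP_{n,v}$ and $\QQ_{n,v}$ therefore have the same negligible events.

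For a function $F$ of one patient's data, with group totals $F_A$ and $F_B$, put
\[
F^+=\frac{F_A+F_B-n\E F}{\sqrt n},\qquad F^-=\frac{bF_A-aF_B}{\sqrt{nab}} .
\]
If $F$ has all moments, both are $\tO(1)$. Directly from the definitions,
\begin{equation}\label{eq:pm}
\frac{F_A}{n_A}=\E F+\frac{F^++\sqrt\pi F^-}{\sqrt n},\qquad F_B-\pi F_A=-\sqrt{n\pi}\,F^- .
\end{equation}
With the martingale $M=N-\int Y d\Lambda$, define
\[
U(h)=\Bigl(\int h\,dM\Bigr)^-,\quad V(h)=\Bigl(\int h\,dM\Bigr)^+,\quad \zeta(t)=\frac{Y(t)^-}{y(t)},\quad e^\pm=\Lambda(X)^\pm,\quad Z=\frac{U(1)}{\sqrt d}.
\]
We use the same letters for their joint Gaussian limits. Every $F^+$ is uncorrelated with every $G^-$, so in the limit $(V,e^+)$ is independent of $(U,\zeta,e^-)$. The covariances are those of a single patient:
\begin{equation}\label{eq:cov}
\begin{gathered}
\Cov(U(h),U(k))=\langle h,k\rangle,\qquad \Cov(\zeta(t),\zeta(u))=\frac1{y(t\wedge u)}-1,\\
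\Cov(\zeta(t),U(h))=-\int_0^th\,d\Lambda,\qquad \Cov(e^-,U(h))=-\langle r,h\rangle,\qquad \Var e^-=d(2m_1-d).
\end{gathered}
\end{equation}
The third identity holds because a patient at risk at $t$ has had no event before $t$. The fourth follows from it, since $e^-=\langle\zeta,1\rangle$. The pair $(V,e^+)$ has the same covariances as $(U,e^-)$. By Fubini's theorem, $\langle r,1\rangle=dm_1$ and $\langle r,\Lambda\rangle=dm_2/2$.

We write $\E_z$ for expectation in the Gaussian limit given $Z=z$. Under this law, $\zeta$ has mean $-z\Lambda/\sqrt d$ and covariance $\Gamma$. As $\tr\Gamma=\Lambda(\tau)-d-m_2<\infty$, the Gaussian variable $V(\zeta)$ is well defined conditionally on $\zeta$.

Let $E_x=\int Y_x\,d\Lambda$. The log-likelihood ratio for \eqref{eq:alt} is
\begin{equation}\label{eq:L}
L=b\beta N_A-(e^{b\beta}-1)E_A-a\beta N_B-(e^{-a\beta}-1)E_B .
\end{equation}
It is a sum of independent terms of order $n^{-1/2}$ with $\E L\to-\gamma^2/2$, so all moments of $e^L$ stay bounded. Expand the exponentials and use $b^2E_A+a^2E_B=nabd+\sqrt n\,ab\,(e^++\nu e^-)$. This gives
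\begin{equation}\label{eq:S}
S_n:=\frac{L-\E L}\gamma=Z-\frac\gamma{2d\sqrt n}(e^++\nu e^-)+\tO(n^{-1}).
\end{equation}

Efficient tests disagree only when $S_n$ is close to its critical value, so we magnify this region. For $c_n\to z$, put
\[
R_n=\sqrt{nd}\,(S_n-c_n),\qquad \mathsf m_n=\frac{\sqrt{nd}}{\varphi(z)}\PP_n,\qquad
\|\xi_n\|_*=\limsup_n\sup_x\Bigl(\int_{\{|R_n-x|\le1\}}\xi_n^4\,d\mathsf m_n\Bigr)^{1/4}.
\]
The last expression is a seminorm on sequences. We call $\Xi_n$ \emph{regular with limit $\Xi$} if $\|\Xi_n\|_*<\infty$ and, for every $c_n\to z$,
\begin{equation}\label{eq:reg}
\int f(R_n,\Xi_n)\,d\mathsf m_n\to\int\E f(x,\Xi)\,dx
\end{equation}
for all bounded continuous $f$ that vanish for large $|x|$. Limits built from the Gaussian variables are always understood given $Z=z$.

\begin{lemma}\label{lem:local}
\begin{enumerate}[label=(\roman*)]
\item If $\xi_n$ does not involve the data of some fixed set of at least $n/4$ patients, then $\|\xi_n\|_*^4\le C\limsup\E\xi_n^4$.
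\item Let $\mathbf F_n$ be a finite vector of variables $F^\pm$, each $F$ having all moments, with Gaussian limit $\mathbf F$. Then \eqref{eq:reg} holds for $(\mathbf F_n,\mathbf F)$, and every polynomial $p(\mathbf F_n)$ is regular with limit $p(\mathbf F)$.
\item Suppose that for each $\varepsilon>0$ there is a regular $\Xi_n'$ with limit $\Xi'$ such that $\|\Xi_n-\Xi'_n\|_*<\varepsilon$ and $\E(\Xi-\Xi')^2<\varepsilon$. Then $\Xi_n$ is regular with limit $\Xi$.
\item For $c_n\to z$, we have $\PP_n[S_n>c_n]=1-\Phi(c_n)+c_*n^{-1/2}+o(n^{-1/2})$, where $c_*\in\mathbb R$ does not depend on $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to a constant, $R_n$ is a sum of independent, uniformly bounded terms. They converge in law to $\sqrt\pi\,(\delta-\Lambda(X))$ in group A and to $-(\delta-\Lambda(X))/\sqrt\pi$ in group B. These limits are non-lattice, because $\Lambda(X)$ has a density on $\{\delta=1\}$.

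(i) By the Berry--Esseen theorem, a sum of at least $n/4$ such terms falls in any interval of length two with probability at most $C/\sqrt n$. Condition on the other patients.

(ii) Fix a vector $u$ and a bounded range of $t$. For a symmetrised summand $\xi^\circ$ of $R_n$, we have $\E(1-\cos t\xi^\circ)\ge ct^2$ for large $n$. Near $t=0$ this follows from boundedness and positive variance, and elsewhere from the non-lattice limit. Now use
\[
1-\cos(x+x')\ge\tfrac12(1-\cos x)-(1-\cos x').
\]
It shows that each patient's factor in the joint characteristic function has squared modulus at most $1-ct^2/2+C/n$. Hence
\begin{equation}\label{eq:cf}
\bigl|\E\exp(itR_n+iu^\top\mathbf F_n)\bigr|\le Ce^{-cnt^2}.
\end{equation}

We follow the usual Fourier proof of the local limit theorem \cite[Chapter 10]{Breiman}. The function $g(x)=(\sin^2x+\sin^2\sqrt2x)/x^2$ is positive and integrable, and its Fourier transform has compact support. Apply Fourier inversion to $g(x)e^{iu_0x}$ and substitute $t=t'/\sqrt{nd}$. The central limit theorem, with \eqref{eq:cf} as dominating bound, gives
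\[
\int g(R_n)e^{iu_0R_n+iu^\top\mathbf F_n}d\mathsf m_n\to\int g(x)e^{iu_0x}dx\ \E_ze^{iu^\top\mathbf F}.
\]
By L\'evy's theorem, the laws of $(R_n,\mathbf F_n)$ under the finite measures $g(R_n)\,d\mathsf m_n$ converge weakly. Integrating $f/g$ proves \eqref{eq:reg}.

Next split $\mathbf F_n=\mathbf F_n'+\mathbf F_n''$ into centred sums over two halves of the patients. Then $p(\mathbf F_n)^4\le C(1+|\mathbf F_n'|^k+|\mathbf F_n''|^k)$ for some $k$, and (i) gives $\|p(\mathbf F_n)\|_*<\infty$.

(iii) It suffices to check \eqref{eq:reg} for Lipschitz $f$. For these it follows from H\"older's inequality.

(iv) Esseen's proof of the one-term Edgeworth expansion \cite[Section XVI.4]{Feller} applies to our bounded summands, with \eqref{eq:cf} for $u=0$ supplying the non-lattice estimate. The coefficient $c_*$ is determined by the limits of $\sqrt n(\Var S_n-1)$ and $\sqrt n\,\E S_n^3$. These do not depend on $v$.
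\end{proof}

\begin{lemma}\label{lem:loss}
Let $T_n=S_n+\Xi_n/\sqrt{nd}+\tO(n^{-1})$, where $\Xi_n$ is regular with limit $\Xi$. For $t_n\to z$, the test $\{T_n>t_n\}$ has size
\begin{equation}\label{eq:size2}
\PP_n[S_n>t_n]+\frac{\varphi(z)\,\E\Xi}{\sqrt{nd}}+o(n^{-1/2}),
\end{equation}
and its deficiency tends to $\Var\Xi$. In particular, the Neyman--Pearson test that ignores $ak$ patients of group A and $bk$ patients of group B has limiting deficiency $kd$.
\end{lemma}

\begin{proof}
Set the remainder to zero where its modulus exceeds $n^{-3/4}$. This changes the test on a negligible event. As $\Pi_n$ is concave, it has bounded slope near $\alpha$, so the limiting deficiency is unaffected. The remainder times $\sqrt{nd}$ now has seminorm zero and can be absorbed into $\Xi_n$. Randomisation in the Neyman--Pearson test can also be ignored, since $S_n$ has no atoms outside the negligible event $\{N=0\}$.

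From $\|\Xi_n\|_*<\infty$ we get, for large $n$ and all $j\ge1$,
\begin{equation}\label{eq:tail}
\mathsf m_n\bigl[j\le|R_n|<j+1,\ |\Xi_n|\ge j/2\bigr]\le Cj^{-4}.
\end{equation}
First take $c_n=t_n$, and integrate $\mathbf 1(R_n+\Xi_n>0)-\mathbf 1(R_n>0)$ with respect to $\mathsf m_n$. The discontinuities have measure zero in the limit, and \eqref{eq:tail} controls large $|R_n|$. By \eqref{eq:reg}, the integral tends to $\E\Xi$. This is \eqref{eq:size2}.

Now let $c_n$ be the critical value of the Neyman--Pearson test of the same size, and put $k_n=\sqrt{nd}\,(t_n-c_n)$. By \eqref{eq:reg}, lowering the threshold $t_n$ by a fixed amount $x/\sqrt{nd}$ raises $\PP_n[S_n>t_n]$ by $(\varphi(z)x+o(1))/\sqrt{nd}$. Monotonicity and \eqref{eq:size2} thus give $k_n\to\E\Xi$.

Let $l_n=\E L+\gamma c_n$. Because the two sizes agree, the difference in power equals
\[
e^{l_n}\,\E\Bigl[\bigl(e^{\gamma R_n/\sqrt{nd}}-1\bigr)\bigl\{\mathbf 1(R_n>0)-\mathbf 1(R_n>k_n-\Xi_n)\bigr\}\Bigr].
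\]
The integrand vanishes unless $|R_n|\le|\Xi_n|+|k_n|$. By \eqref{eq:tail}, the part of this event with $|R_n|>\sqrt n$ has probability $O(n^{-2})$. By H\"older's inequality and the bounded fourth moment of $e^L$, it contributes $O(n^{-3/2})$.

For $|R_n|\le\sqrt n$, the first factor is at most $C|R_n|/\sqrt n$ in modulus. By \eqref{eq:tail}, the range $j\le|R_n|\le\sqrt n$ then contributes $O(j^{-2})$ to the deficiency. On bounded ranges we apply \eqref{eq:reg}. Since $e^{l_n}\varphi(z)\to\varphi(s)$, the deficiency tends to
\[
2\,\E\int x\bigl\{\mathbf 1(x>0)-\mathbf 1(x>\E\Xi-\Xi)\bigr\}dx=\Var\Xi .
\]

For the last claim, $-\Xi_n$ is the sum of the $k$ omitted centred summands of $R_n$. It is bounded and independent of the other summands. Conditioning on it, and using the shift invariance of Lebesgue measure, shows that it is regular. Its limiting variance is $ak\pi d+bkd/\pi=kd$.
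\end{proof}

The expansions of all three statistics contain the term
\[
\Xi^0=\frac{\gamma-Z}{2\sqrt d}(e^++\nu e^-)-\frac Z{2\sqrt d}V(1).
\]
For finite $n$, the expression $V(P\zeta)$ stands for $\sum_j\langle\zeta,h_j\rangle V(h_j)/\|h_j\|^2$, and similarly for $U$ and $P'$. Since $\langle\zeta,h_j\rangle=H_j(X)^-$, these are polynomials as in Lemma \ref{lem:local}(ii).

\begin{lemma}\label{lem:par}
Under (A1)--(A3),
\begin{align*}
\sqrt{nd}\,(Z_{\rm upd}-S_n)&=\Xi^0-V(P\zeta)+\frac{w-\pi}{2\sqrt\pi}Z^2+\tO(n^{-1/2}),\\
\sqrt{nd}\,(Z_{\rm corr}-Z_{\rm upd})&=-\sqrt\pi\,U(P'\zeta)+\tO(n^{-1/2}).
\end{align*}
\end{lemma}

\begin{proof}
A linear reparametrisation that preserves the form in (A2) turns the scores into $h_1,\dots,h_q$. It does not change the statistics. Near $\theta_0$, the first three derivatives of a patient's log-likelihood are bounded by a variable with all moments. Outside a negligible event, the Hessian of group A is therefore at most $-cnI$ on a fixed neighbourhood, while the score at the true value $\theta$ is $\tO(\sqrt n)$.

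This neighbourhood thus contains a unique stationary point, at distance $\tO(n^{-1/2})$ from $\theta$. It equals $\hat\theta$ by (A3), or by concavity if that holds. Taylor's formula and \eqref{eq:pm} give
\[
\hat\theta_j-\theta_j=\frac{V(h_j)+\sqrt\pi\,U(h_j)}{\sqrt n\,\|h_j\|^2}+\tO(n^{-1}),\qquad \frac J{n_A}=\operatorname{diag}(d,1,\dots,1)+\tO(n^{-1/2}).
\]
The first component of the score of group A is $N_A-\sum_i\Lambda(\theta,X_{A,i})$. With $\mathbf e_1$ the first unit vector, this yields the exact identities
\begin{equation}\label{eq:id}
\hat E_A=N_A,\qquad J\mathbf e_1=g_A,\qquad \mathbf e_1^\top g_x=\hat E_x .
\end{equation}

\emph{Numerator.} Let $\hat\phi=\lambda(\hat\theta,\cdot)/\lambda-1$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\sup_t|Y(t)^-|=\tO(1)$. So \eqref{eq:pm}, \eqref{eq:id} and (A2) give
\[
\frac{\hat E_B-N_B}{\sqrt{n\pi}}=U(1)-\langle\zeta,\hat\phi\rangle=U(1)-\frac{V(P\zeta)+\sqrt\pi\,U(P\zeta)}{\sqrt n}+\tO(n^{-1}).
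\]

\emph{Denominator.} The vector $g'=g_B-\pi g_A$ has components $g_j'=-\sqrt{n\pi}\,\langle\zeta,h_j\rangle+\tO(1)$. By \eqref{eq:id},
\[
\hat E_B=\pi N_A+g_1',\qquad g_B^\top J^{-1}g_B=\pi^2N_A+2\pi g_1'+\tO(1).
\]
Hence $\hat\sigma^2=\pi(1+\pi)N_A+(1+2\pi)g_1'-w(\hat E_B-N_B)+\tO(1)$. Applying \eqref{eq:pm} to $N_A$, we find
\[
\frac{\hat\sigma^2}{n\pi}=d+\frac1{\sqrt n}\Bigl\{e^++V(1)+(\nu-2\sqrt\pi)e^-+\frac{\pi-w}{\sqrt\pi}U(1)\Bigr\}+\tO(n^{-1}).
\]
Now $U(P\zeta)=U(P'\zeta)+e^-U(1)/d$. In the ratio, the last summand cancels the contribution of $-2\sqrt\pi e^-$. Subtracting \eqref{eq:S} leaves
\[
\sqrt{nd}\,(Z_{\rm corr}-S_n)=\Xi^0-V(P\zeta)-\sqrt\pi\,U(P'\zeta)+\frac{w-\pi}{2\sqrt\pi}Z^2+\tO(n^{-1/2}).
\]

\emph{Update.} By \eqref{eq:id}, the expression in braces in $Z_{\rm upd}$ equals $(g'')^\top J^{-1}u_B$, where $g''=g'-(g_1'/N_A)g_A$. Here $g_1''=0$. For $j\ge2$ we have $g_{A,j}=\tO(\sqrt n)$, since $\langle1,h_j\rangle=0$. Hence $g''_j=g'_j+\tO(1)$.

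The score of group A vanishes at $\hat\theta$, so we may subtract $\pi$ times it from $u_B$. By \eqref{eq:pm}, the derivative of this difference at $\theta$ is $\tO(\sqrt n)$. Taylor's formula then gives $u_{B,j}=-\sqrt{n\pi}\,U(h_j)+\tO(1)$. Altogether,
\[
a\,(g'')^\top J^{-1}u_B=\pi U(P'\zeta)+\tO(n^{-1/2}).
\]
Dividing by $\hat\sigma$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:lr}
Under (A1), we have $\sqrt{nd}\,(Z_{\rm LR}-S_n)=\Xi_n+\tO(n^{-1/2})$, where $\Xi_n$ is regular with limit $\Xi^0-V(\zeta)$.
\end{lemma}

\begin{proof}
We use the following martingale inequality \cite{MR}. For predictable $G$ and $p\ge2$,
\begin{equation}\label{eq:ros}
\E\Bigl|\int G\,dM\Bigr|^p\le C_p\,\E\Bigl[\Bigl(\int G^2Y\,d\Lambda\Bigr)^{p/2}+\int|G|^pY\,d\Lambda\Bigr].
\end{equation}
It also applies to the martingale of any subset of the patients. As $Y\le n$, it implies
\begin{equation}\label{eq:ros4}
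\E\Bigl(n^{-1/2}\int G\,dM\Bigr)^4\le C\int\E G^4\,d\Lambda .
\end{equation}

\emph{Expansion.} Put $\rho=Y_A/Y-a$ where $Y>0$, and $\rho=0$ elsewhere. Let $I_n=(ab)^{-1/2}\int\rho\,dM$. Given $Y(t)$, the number $Y_A(t)$ is hypergeometric with mean $aY(t)$. By Hoeffding's inequality, all moments of $\rho^2Y$ are bounded uniformly in $n$ and $t$. Since $|\rho|\le1$, inequality \eqref{eq:ros} gives
\begin{equation}\label{eq:late}
\E\Bigl|\int_{(t,\tau]}\rho\,dM\Bigr|^p\le C_p\bigl(\Lambda(\tau)-\Lambda(t)\bigr).
\end{equation}
Thus $I_n=\tO(1)$. In the same way, $\int\rho^2dN=\int\rho^2Yd\Lambda+\int\rho^2dM=\tO(1)$.

The numerator of $Z_{\rm LR}$ is exactly $\sqrt{nab}\,(U(1)-I_n/\sqrt n)$. Because $\int\rho\,dN=\sqrt{nab}\,e^-+\sqrt{ab}\,I_n$, the squared denominator is
\[
\int(a+\rho)(b-\rho)\,dN=nab\Bigl\{d+\frac{e^++V(1)+\nu e^-}{\sqrt n}+\tO(n^{-1})\Bigr\}.
\]
With \eqref{eq:S}, this proves the expansion for $\Xi_n=\Xi^0-I_n$. It remains to approximate $I_n$ by polynomials in the seminorm $\|\cdot\|_*$.

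\emph{Late times.} Fix $\tau_0\in(0,\tau)$, and let $\tau_0\le\tau'<\tau$. Condition on the set of patients with $X>\tau_0$ and on their data. This determines the part of $I_n$ from $(\tau',\tau]$. The other patients remain independent, their summands in $R_n$ have variances bounded away from zero, and outside a negligible event there are at least $cn$ of them. The Berry--Esseen argument of Lemma \ref{lem:local}(i) therefore applies conditionally. By \eqref{eq:late}, this part of $I_n$ has seminorm at most $C(\Lambda(\tau)-\Lambda(\tau'))^{1/4}$, with $C$ independent of $\tau'$.

\emph{Early times.} The remaining part is $n^{-1/2}\int_0^{\tau'}\zeta\,(ny/Y)\,dM$. On $[0,\tau']$, the function $y$ is bounded away from zero. Hence $\E[\zeta^4(ny/Y-1)^4;Y>0]=O(n^{-2})$ uniformly in $t$. By \eqref{eq:ros4}, dropping the factor $ny/Y$ causes an error with fourth moment $O(n^{-2})$, and thus with seminorm zero.

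Take a partition $0=\tau^{(0)}<\dots<\tau^{(k)}=\tau'$, and let $t_-$ be the last partition point before $t$. Put $\bar\zeta(t)=\zeta(t_-)$ for $0<t\le\tau'$, and $\bar\zeta=0$ afterwards. Split the patients into three nearly equal blocks, and decompose both $\zeta-\bar\zeta$ and $M$ into centred block sums. Then $n^{-1/2}\int_0^{\tau'}(\zeta-\bar\zeta)\,dM$ becomes a sum of nine integrals, each of which omits at least one block.

A patient's increment $Y_i(t)/y(t)-Y_i(t_-)/y(t_-)$ is bounded and has variance $1/y(t)-1/y(t_-)$. By Lemma \ref{lem:local}(i) and \eqref{eq:ros4}, the fourth power of the seminorm of each integral is at most
\[
C_{\tau'}\int_0^{\tau'}\Bigl(\frac1{y(t)}-\frac1{y(t_-)}\Bigr)d\Lambda(t).
\]
This tends to zero with the mesh, since $y$ is left-continuous.

\emph{Conclusion.} The variable $\Xi^0-n^{-1/2}\int\bar\zeta\,dM$ is a polynomial as in Lemma \ref{lem:local}(ii), with limit $\Xi^0-V(\bar\zeta)$. Moreover,
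\[
\E_z\bigl(V(\zeta)-V(\bar\zeta)\bigr)^2=\E_z\|\zeta-\bar\zeta\|^2\le(1+z^2)\,\E\|\zeta-\bar\zeta\|^2 .
\]
This tends to zero when first the mesh tends to zero and then $\tau'\to\tau$. Lemma \ref{lem:local}(iii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:local}--\ref{lem:lr}, each deficiency converges to a variance given $Z=z$. Put
\[
\chi=\zeta+\frac{z+sr}{2\sqrt d},\qquad\text{so that}\qquad \E_z\|P\chi\|^2=K(\HH).
\]
On $Z=z$,
\begin{equation}\label{eq:split}
\Xi^0-V(P\zeta)=-V(P\chi)+\frac s{2\sqrt d}\bigl\{e^++V(Pr)\bigr\}+\frac{s\nu}{2\sqrt d}\,e^- .
\end{equation}
This also holds for $P=I$. Given $(U,\zeta)$, the first two terms are centred, and by \eqref{eq:cov} they are uncorrelated. The third is a function of $\zeta$. The three variances therefore add.

The first term has variance $K(\HH)$. By \eqref{eq:cov},
\[
\Var\{e^++V(Pr)\}=d\eta-\|P'r\|^2,\qquad \Var_z e^-=d\eta .
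\]
So the other two terms together have variance $\Delta(\HH)$. This proves \eqref{eq:Dupd}, the first expression for $D_{\rm LR}$, and the bounds on $\Delta$. Inserting the values of $\tr\Gamma$, $\langle r,1\rangle$ and $\langle r,\Lambda\rangle$ gives \eqref{eq:DLR}; the terms in $\|r\|^2$ cancel.

For the corrected test, we subtract $\sqrt\pi\,U(P'\zeta)=\sqrt\pi\sum_{j\ge2}\langle\zeta,h_j\rangle U(h_j)$ from \eqref{eq:split}. The $U(h_j)$ with $j\ge2$ are independent standard normal variables, independent of $Z$. Their covariances with $\zeta$ are $\Cov(\langle\zeta,h_j\rangle,U(h_k))=-\langle h_j,H_k\rangle$. The product formula for Gaussian moments gives
\begin{gather*}
\E_zU(P'\zeta)=-\sum_{j\ge2}\langle h_j,H_j\rangle,\qquad \Var_zU(P'\zeta)=W(\HH),\\
\Cov_z\bigl(e^-,U(P'\zeta)\bigr)=\frac z{\sqrt d}\langle r,P'\Lambda\rangle .
\end{gather*}
The variable $U(P'\zeta)$ is uncorrelated with the first two terms of \eqref{eq:split}. As $\nu\sqrt\pi=\pi-1$, we obtain \eqref{eq:Dcorr}. The statements about the sizes follow from \eqref{eq:size2}, the value of $\E_zU(P'\zeta)$ and Lemma \ref{lem:local}(iv).
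\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bound}]
Apply Theorem \ref{thm:main} to the family $e^{\theta_1}\lambda$. By \eqref{eq:DLR},
\[
D_{\rm LR}\le\Lambda(\tau)+\frac1d\int f(\Lambda)\,d\mu+\frac{s^2\nu^2}4,\qquad
f(u)=\Bigl(z^2-1-\frac{sz}2\Bigr)u^2-\Bigl(z^2-\frac{sz}2-\frac{s^2}2\Bigr)u+\frac{z^2}4 .
\]
For $z=1.95996\ldots$ and $s=0.84162\ldots$, the function $f$ is convex, $f(0)<1$, and
\[
\bar f:=\int_0^\infty f(u)e^{-u}du=2.331\ldots
\]
So $f-\bar f$ changes sign exactly once on $(0,\infty)$, from negative to positive, at some point $u_0$. The function $G(u)=\PP_n[\Lambda(C)\ge u]$ is non-increasing. Therefore
\[
\int(f(\Lambda)-\bar f)\,d\mu=\int_0^\infty(f(u)-\bar f)\,\bigl(G(u)-G(u_0)\bigr)\,e^{-u}du\le0 .
\]
Finally, $s^2/4<0.18$ and $\nu^2=(1-\pi)^2/\pi$. The statement about other tests is the Neyman--Pearson lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
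We reduce the problem to a Bayes risk in a Gaussian shift model, as in the classical local minimax theorem. Unindexed quantities now refer to $v=0$. Let $h_v=v^\top\nabla_\theta\log\lambda(\theta_0,\cdot)$, which ranges over $\HH$. Let $L_v$, $d_v$ and $\gamma_v=\gamma\sqrt{d_v/d}$ refer to the baseline $\theta_0+v/\sqrt n$, and let $l_v$ be the critical value of $L_v$ at level $\alpha_{n,v}$.

\emph{Position of the optimal boundary.} By \eqref{eq:L} and (A2),
\[
L_v-L_0=-\frac\gamma{\sqrt{nd}}\langle\zeta,h_v\rangle-\frac{\gamma^2}{2d\sqrt n}\langle1,h_v\rangle+\tO(n^{-1}).
\]
Differentiating $d=\int\PP_n[C\ge t]\,e^{-\Lambda(t)}d\Lambda(t)$ gives $d_v-d=\langle1-r,h_v\rangle/\sqrt n+O(n^{-1})$.

Write $l_v=\E_vL_v+\gamma_vc_{n,v}$. By \eqref{eq:L}, we have $\E_vL_v=(d_v/d)\,\E L_0$. By Lemma \ref{lem:local}(iv) and the condition on the levels, $c_{n,v}-c_{n,0}=o(n^{-1/2})$. Hence
\[
l_v-l_0=-\frac{\gamma s}{2d\sqrt n}\langle1-r,h_v\rangle+o(n^{-1/2}).
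\]
Let $R_n=\sqrt{nd}\,(L_0-l_0)/\gamma$. Outside a negligible event, we then have, uniformly,
\begin{equation}\label{eq:shift}
\frac{\sqrt{nd}}\gamma(L_v-l_v)=R_n-\langle\chi,h_v\rangle+o(1),\qquad \frac{d\PP_{n,v}}{d\PP_n}=(1+o(1))\,\mathcal L_v ,
\end{equation}
where $\mathcal L_v=\exp\{V(h_v)-\|h_v\|^2/2\}$.

\emph{Averaging over $v$.} Since $\psi_n$ has size at most $\alpha_{n,v}$, it falls short of the Neyman--Pearson power by at least
\[
\E_v\bigl[(e^{L_v}-e^{l_v})_+(1-\psi_n)+(e^{L_v}-e^{l_v})_-\,\psi_n\bigr].
\]
Average this over a finitely supported prior $(p_v)$, and write the result as an integral under $\PP_n$. Whatever the value of $\psi_n$, the integrand is at least
\[
\min_\pm\ \sum_vp_v\frac{d\PP_{n,v}}{d\PP_n}\,(e^{L_v}-e^{l_v})_\pm .
\]
Apply \eqref{eq:shift} and Lemma \ref{lem:local}(ii) on bounded sets of values of $R_n$, $V(h_v)$ and $\langle\chi,h_v\rangle$, and then let these sets grow. This gives
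\begin{align*}
\liminf_n\sum_vp_vD_{n,v}(\psi_n,\alpha_{n,v})
&\ge2\,\E_z\int\min_\pm\sum_vp_v\mathcal L_v\bigl(x-\langle\chi,h_v\rangle\bigr)_\pm\,dx\\
&=\E_z\min_{k\in\mathbb R}\sum_vp_v\mathcal L_v\bigl(k-\langle\chi,h_v\rangle\bigr)^2 .
\end{align*}
For the equality, split the integral at the weighted mean of the points $\langle\chi,h_v\rangle$, which is where the two sums cross.

\emph{Choice of the prior.} Let the finite priors for $h_v$ converge weakly to $p=\mathcal N(0,\sigma^2I)$ on $\HH$. For fixed $(V,\chi)$, the coefficients of the quadratic in $k$ are integrals of bounded continuous functions of $h_v$. They therefore converge.

Under $p$, the weights $\mathcal L_v$ produce a normal posterior with covariance $\sigma^2I/(1+\sigma^2)$. Moreover, $V$ is independent of $\chi$, and $\E_z\mathcal L_v=1$. Fatou's lemma gives
\[
\sup_v\limsup_nD_{n,v}(\psi_n,\alpha_{n,v})\ge\frac{\sigma^2}{1+\sigma^2}\,\E_z\Bigl[\|P\chi\|^2\int\mathcal L_v\,p(dv)\Bigr]=\frac{\sigma^2}{1+\sigma^2}K(\HH).
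\]
Let $\sigma\to\infty$. For the last statement, choose increasing finite-dimensional spaces of bounded functions that contain the constants and have dense union in $L^2$. Along them, $\E_z\|P\chi\|^2$ increases to $K(L^2)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bening} V.~E. Bening. \emph{Asymptotic Theory of Testing Statistical Hypotheses}. VSP, 2000.
\bibitem{BCvZ} P.~J. Bickel, D.~M. Chibisov and W.~R. van Zwet. On efficiency of first and second order. \emph{Int. Stat. Rev.} 49, 169--175, 1981.
\bibitem{BvZ} P.~J. Bickel and W.~R. van Zwet. Asymptotic expansions for the power of distribution free tests in the two-sample problem. \emph{Ann. Statist.} 6, 937--1004, 1978.
\bibitem{Breiman} L.~Breiman. \emph{Probability}. Addison-Wesley, 1968.
\bibitem{Breslow} N.~E. Breslow. Analysis of survival data under the proportional hazards model. \emph{Int. Stat. Rev.} 43, 45--57, 1975.
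\bibitem{DFFS} M.~F. Danzer, J.~Feld, A.~Faldum and R.~Schmidt. One-sample log-rank tests with consideration of reference curve sampling variability. arXiv:2109.02315, 2021.
\bibitem{DS} M.~F. Danzer and R.~Schmidt. Correcting for sampling variability in maximum likelihood-based one-sample log-rank tests. arXiv:2512.02878, 2025.
\bibitem{Efron} B.~Efron. The efficiency of Cox's likelihood function for censored data. \emph{J. Amer. Statist. Assoc.} 72, 557--565, 1977.
\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{Gu} M.~Gu. On the Edgeworth expansion and bootstrap approximation for the Cox regression model under random censorship. \emph{Canad. J. Statist.} 20, 399--414, 1992.
\bibitem{HL} J.~L. Hodges and E.~L. Lehmann. Deficiency. \emph{Ann. Math. Statist.} 41, 783--801, 1970.
\bibitem{MR} C.~Marinelli and M.~R\"ockner. On maximal inequalities for purely discontinuous martingales in infinite dimensions. In \emph{S\'eminaire de Probabilit\'es XLVI}, Springer, 2014.
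\bibitem{Oakes} D.~Oakes. The asymptotic information in censored survival data. \emph{Biometrika} 64, 441--448, 1977.
\bibitem{Peto} R.~Peto and J.~Peto. Asymptotically efficient rank invariant test procedures. \emph{J. Roy. Statist. Soc. A} 135, 185--207, 1972.
\bibitem{PW} J.~Pfanzagl and W.~Wefelmeyer. An asymptotically complete class of tests. \emph{Z. Wahrsch. Verw. Gebiete} 45, 49--72, 1978.
\bibitem{PB} D.~A. Pierce and R.~Bellio. Beyond first-order asymptotics for Cox regression. arXiv:1504.03084, 2015.
\bibitem{Wu} J.~Wu. A new one-sample log-rank test. \emph{J. Biomet. Biostat.} 5, 210, 2014.
\end{thebibliography}

\end{document}
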